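\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ob}{\overline b}
\newcommand{\bc}{b_{\mathrm c}}
\newcommand{\udim}{\overline{\dim}_{\mathrm B}}
\DeclareMathOperator{\rank}{rank}

\title[Adaptive Stabilization with a Rank-One Parameter Map]{Fundamental Limits of Adaptive Stabilization with a Rank-One Parameter Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A scalar discrete-time plant with a power drift and bounded disturbances has critical growth exponent $4$ when only its coefficient is unknown. Liu showed that this limit falls to $3\sqrt3/2$ when the coefficient and the exponent vary independently. We ask which limit applies when both are known functions of one unknown number or, more generally, of $q$ unknown numbers through a map whose Jacobian has rank at most one. The answer depends on the smoothness of the map. For the class of such $C^k$ maps on a cube, the critical exponent is $3\sqrt3/2$ if $k\le2q$, it is
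\[
 \min_{z>1}\frac{z^3}{(z-1)(z+2q/k)}
\]
if $7q\le k<\infty$, and it is $4$ if $k=\infty$. For $2q<k<7q$ we obtain only bounds, which place it below $4$. A $C^\infty$ map with exponents below $4$ gives a stabilizable family if and only if its rank is at most one wherever the exponent exceeds $3\sqrt3/2$. This criterion fails in every class of finite smoothness. The proofs determine the critical exponent for compact parameter sets of upper box dimension at most $s$, for every $s\le1/7$.
\end{abstract}

\maketitle

\section{Introduction}

In discrete time, feedback cannot compensate for an uncertain nonlinearity that grows too fast. For a power drift with a known exponent and an unknown coefficient, stabilization is possible exactly when the exponent is less than $4$. Guo \cite{Guo} proved this for Gaussian noise, and Li and Xie \cite{LiXie} for bounded disturbances. Liu \cite{Liu} recently allowed the exponent to be unknown as well and found the smaller limit $3\sqrt3/2$. The same obstruction appears when the coefficient and exponent are functions of an underlying parameter, provided that the Jacobian of these functions has rank two.

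That hypothesis excludes the simplest coupled model, in which one unknown number determines both quantities. The exponent then varies continuously, which suggests the limit $3\sqrt3/2$. There is only one degree of freedom to learn, which suggests $4$. Which is right? We show that, in general, neither is.

We study
\begin{equation}\label{eq:system}
 y_{t+1}=a\operatorname{sgn}(y_t)|y_t|^b+u_t+w_{t+1},
 \qquad |w_t|\le W,
\end{equation}
with real state $y_t$, input $u_t$, and a known bound $W>0$. The pair $(a,b)$ equals $H(\xi)$, where the map $H$ is known, $\xi\in[0,1]^q$ is unknown, and $\rank DH\le1$. For $q=1$ the rank condition is automatic.

The difficulty lies at the points where $DH=0$. Their images can form a Cantor set with chords in many directions. One transition at a state $y$ cannot separate two parameters whose chord has a particular direction determined by $|y|$. If enough chords are available, a thin set of plants can imitate two independent parameters.

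For several unknown coefficients of known powers, the limit of feedback is described by a polynomial criterion \cite{XieGuo,LiXieGuo}, recently extended to an unknown input gain under Gaussian noise \cite{LiuGain}. The parameters in those results vary independently. Work on nonlinear parameterizations \cite{LiGuo,LiChen} covers a single unknown number, but imposes growth conditions on the derivative of the drift with respect to it. Here the growth rate of that derivative depends on $\xi$, and the derivative vanishes identically in $y$ wherever $DH=0$. The closest result is \cite[Corollary~3.7]{Liu}. It gives no conclusion for a rank-one map whose exponents fill an interval above $3\sqrt3/2$.

We reduce the question to one about sets of small box dimension. For such sets we add to a certainty-equivalent input an offset that steers the state away from values at which distant parameters look alike. For the converse, we carry out an escape construction modeled on \cite[Proposition~5.1]{Liu} inside one thin set that is fixed before the feedback law is chosen.

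Our contributions are the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We find the critical exponent of the class of rank-one $C^k$ maps when $k\le2q$ or $k\ge7q$, and bound it in between. For one unknown number and large finite $k$ it is $4-4/k+O(k^{-2})$.
\item For $C^\infty$ maps with exponents below $4$, we prove that the rank-two obstruction is the only one. No finite number of derivatives suffices for this conclusion.
\item We find the critical exponent of the class of compact parameter sets with upper box dimension at most $s\le1/7$.
\end{enumerate}

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:results} states the results. Sections~\ref{sec:pos} and~\ref{sec:neg} treat sets of small dimension, Section~\ref{sec:maps} passes to parameter maps, and Section~\ref{sec:concl} concludes. Technical estimates and two geometric lemmas are proved in the appendices.

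\section{Problem formulation}\label{sec:form}

Write $p=(a,b)\in\R\times(0,\infty)$, $G_p(y)=a\operatorname{sgn}(y)|y|^b$, and $\bc=3\sqrt3/2$. The true parameter is $p^\star$. We use the notions of \cite[Definitions~2.1 and~2.2]{Liu}.

\begin{definition}
A feedback law is a sequence of maps $u_t=\mu_t(y_0,\dots,y_t)$. A set $\mathcal P\subset\R\times(0,\infty)$ is (robustly) \emph{stabilizable} if some feedback law gives $\sup_t|y_t|<\infty$ for all $p^\star\in\mathcal P$, all $y_0\in\R$, and all disturbances bounded by $W$.
\end{definition}

Let $\Xi=[0,1]^q$. A \emph{$C^k$ parameter map} is a map $H=(A,B):\Xi\to\R\times(0,\infty)$ with a $C^k$ extension to a neighborhood of $\Xi$. It is \emph{rank-one} if $\rank DH\le1$ throughout $\Xi$, and \emph{stabilizable} if $H(\Xi)$ is.

\begin{definition}
For $q\ge1$ and $k\in\{1,2,\dots,\infty\}$, the \emph{critical exponent} $b_{q,k}$ is the supremum of the numbers $\ob$ such that every rank-one $C^k$ parameter map on $[0,1]^q$ with $\max B\le\ob$ is stabilizable.
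\end{definition}

The problem is to determine $b_{q,k}$. If $N(K,r)$ balls of radius $r$ are needed to cover a bounded set $K$, its upper box dimension is $\udim K=\limsup_{r\to0}\log N(K,r)/\log(1/r)$. We use four known results.
\begin{enumerate}[label=\textup{(K\arabic*)}]
\item A compact set whose exponents are at most $\bc$ is stabilizable \cite[Theorem~3.1(i)]{Liu}.
\item A $C^1$ parameter map is not stabilizable if $\rank DH(\xi)=2$ and $B(\xi)\ge\bc$ at some interior point $\xi$ \cite[Corollary~3.7(ii)]{Liu}.
\item The set $[1,2]\times\{4\}$ is not stabilizable \cite{LiXie}; see also \cite[Theorem~3.4]{Liu}.
\item If $f$ is a $C^k$ map from a neighborhood of a closed ball $V\subset\R^n$ to $\R^2$, then $\udim f(\{\xi\in V:Df(\xi)=0\})\le n/k$. This is the rank-zero case of Yomdin's quantitative Sard theorem \cite{Yomdin}, \cite[Chapter~9]{YomdinComte}.
\end{enumerate}

\section{Main results}\label{sec:results}

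For $0\le s\le1/2$, define
\begin{equation}\label{eq:beta}
 \beta(s)=\min_{z>1}\frac{z^3}{(z-1)(z+2s)},
 \quad\text{so that}\quad
 \frac1{\beta(s)}=\max_{0\le x\le1}x(1-x)(1+2sx).
\end{equation}
The minimum is attained at $z=1-2s+\sqrt{1+2s+4s^2}$. The function $\beta$ is continuous and decreases strictly from $\beta(0)=4$ to $\beta(1/2)=\bc$.

\subsection{Critical exponent for rank-one maps}

\begin{theorem}\label{thm:main}
Fix $W>0$ and $q\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $1\le k\le2q$, then $b_{q,k}=3\sqrt3/2$.
\item If $7q\le k<\infty$, then $b_{q,k}=\beta(q/k)$.
\item $b_{q,\infty}=4$.
\item If $2q<k<7q$, then $3\sqrt3/2\le b_{q,k}\le\beta(q/k)$. The first inequality is strict when $k\ge3q$.
\end{enumerate}
\end{theorem}

For one unknown number, the critical exponent therefore equals $3\sqrt3/2$ exactly when $k\le2$, and it equals $4$ exactly when $k=\infty$. Some rounded values are
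\[
\begin{array}{c|cccccc}
 k&1,2&7&8&10&20&\infty\\\hline
 b_{1,k}&2.598&3.486&3.545&3.629&3.807&4
\end{array}
\]
In the $C^\infty$ case, the proof also classifies individual maps of any rank.

\begin{corollary}\label{cor:rank}
A $C^\infty$ parameter map with $\max B<4$ is stabilizable if and only if $\rank DH(\xi)\le1$ at every $\xi\in\Xi$ with $B(\xi)>3\sqrt3/2$. For every $q$ and every finite $k$, this equivalence fails for some $C^k$ map with $\max B<4$.
\end{corollary}

\subsection{Parameter sets of small dimension}

Both statements rest on the next theorem, which involves no parameterization.

\begin{theorem}\label{thm:dim}
Fix $W>0$ and $0\le s<1/2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Stabilization.} Let $\mathcal P\subset\R\times(0,\ob]$ be compact with $\udim\mathcal P\le s$. Then $\mathcal P$ is stabilizable in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
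\item $\ob<\beta(s)$ and $2s\ob<1$;
\item $s\le1/3$ and $\ob\le13/5$.
\end{enumerate}
\item \emph{Impossibility.} If $s>0$ and $\ob>\beta(s)$, there are a compact set $K\subset(0,\infty)\times(0,\ob]$ with $\udim K\le s$ and constants $z,Y>1$ with the following property. For every feedback law and every $y_0\ge Y$, some $p^\star\in K$ and some disturbance sequence bounded by $W$ give
\[
 \log|y_t|\ge z^t\log y_0,\qquad t\ge0.
\]
The same holds for $s=0$ and $\ob>4$.
\end{enumerate}
\end{theorem}

Taking $x=1/2$ in \eqref{eq:beta} gives
\begin{equation}\label{eq:seventh}
 \frac1{\beta(s)}\ge\frac{1+s}4\ge2s,\qquad 0\le s\le\frac17.
\end{equation}
For these $s$, the second condition in (a) follows from the first. Hence $\beta(s)$ is the exact critical exponent for compact sets of upper box dimension at most $s\le1/7$.

\section{Proof of Theorem~\ref{thm:dim}(i)}\label{sec:pos}

We first reduce to sets on which the exponent is almost constant. We then construct the feedback law and estimate the successive records of the state. The use of records and of their limiting logarithmic ratios follows \cite{Liu}.

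\subsection{Reduction and drift estimates}

The first lemma is the classical switching search \cite{Martensson,FuBarmish}.

\begin{lemma}\label{lem:union}
A countable union of compact stabilizable sets is stabilizable.
\end{lemma}

\begin{proof}
Let $\mu^j$ stabilize $K_j$. Use $\mu^1$ until no $p\in K_1$ satisfies $|y_{t+1}-u_t-G_p(y_t)|\le W$ for all transitions observed under $\mu^1$. Then start $\mu^2$ from the current state, and continue in the same way. If $p^\star\in K_j$, the index never passes $j$, so some $\mu^i$ is eventually used forever. The consistent subsets of $K_i$ are nonempty, compact and nested, and thus share a point $p$. The tail of the trajectory is a trajectory of the plant $p$ under $\mu^i$ with disturbances bounded by $W$. It is therefore bounded.
\end{proof}

For coefficients of one sign, put $\alpha=\log|a|$ and
\[
 \|p-p'\|=|\alpha-\alpha'|+|b-b'|,\qquad \ell_p(L)=\alpha+bL.
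\]
Thus $|G_p(y)|=\exp\ell_p(\log|y|)$. Let $0<\eps\le1/100$. An \emph{$\eps$-piece} is a nonempty compact set whose coefficients have a common nonzero sign, whose diameter in this metric is at most one, and whose exponents lie in $[\kappa-2\eps,\kappa-\eps]$ for some $\kappa\in[\bc,4]$.

If $\ob+\eps\le4$, a compact set $\mathcal P\subset\R\times(0,\ob]$ is the union of $\mathcal P\cap\{a=0\}$, $\mathcal P\cap\{b\le\bc\}$, and countably many $\eps$-pieces with $\kappa\le\ob+\eps$. Zero input stabilizes the first set, and (K1) applies to the second. By Lemma~\ref{lem:union}, it suffices to stabilize each piece. On a piece the new metric is equivalent to the Euclidean one, so box dimension is unchanged.

Fix an $\eps$-piece $K$. Below, $C\ge1$ depends only on $K,\eps,\kappa,W$, and $X_*$ is a sufficiently large power of two. For $|y|>X_*$, let $X(y)$ be the least power of two with $|y|\le X(y)$. Say that $y$ \emph{confuses} $p$ and $p'$ if $|G_p(y)-G_{p'}(y)|\le6W$.

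\begin{lemma}\label{lem:drift}
Let $p,p'\in K$. For $X\ge X_*$ and $|y|\le2X$,
\begin{equation}\label{eq:lip}
 |G_p(y)-G_{p'}(y)|\le WX^\kappa\|p-p'\|.
\end{equation}
If $|x|>X_*$ and $x$ confuses $p$ and $p'$, then
\begin{equation}\label{eq:one}
 |\ell_p(\log|x|)-\ell_{p'}(\log|x|)|\le CX(x)^{-(\kappa-2\eps)}.
\end{equation}
If some $x'$ with $|x'|\ge2|x|$ also confuses them, then
\begin{equation}\label{eq:two}
 \|p-p'\|\le X(x)^{-(\kappa-3\eps)}.
\end{equation}
\end{lemma}

We measure the separation of two parameters at scale $X$ by
\begin{equation}\label{eq:d}
 d_X(p,p')=\min\{1+X^\kappa\|p-p'\|,\;X\}.
\end{equation}
For a measure $\pi$ on $K$ of mass at most one, $|y|>X_*$, and $j\in\Z$, set
\begin{align*}
 J(\pi,y)&=\iint_{\{y\text{ confuses }p,p'\}}d_{X(y)}(p,p')\,d\pi(p)\,d\pi(p'),\\
 \Phi_\pi(j)&=\sup\bigl\{J(\pi,y)X(y)^{-1-4\eps}:\ |y-jW|\le W,\ |y|>X_*\bigr\},
\end{align*}
with $\sup\varnothing=0$. The next lemma says that few states confuse many distant pairs. It adapts the averaging over directions used in projection theorems \cite{Kaufman68}.

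\begin{lemma}\label{lem:average}
For every such $\pi$, we have $\sum_{j\in\Z}\Phi_\pi(j)\le1$.
\end{lemma}

Lemmas~\ref{lem:drift} and~\ref{lem:average} are proved in Appendix~\ref{app:pos}.

\subsection{The feedback law}

Assume that $\udim K<s$. For each $i\ge1$, spread mass $1/(i(i+1))$ uniformly over a $2^{-i}$-net in $K$ of least cardinality. The sum $\nu$ is a purely atomic probability measure. After enlarging $X_*$,
\begin{equation}\label{eq:nu}
 \nu\{p':\|p'-p\|\le r\}\ge r^s\quad(p\in K,\ 0<r\le1/X_*),
 \qquad X_*^\eps\ge448W.
\end{equation}

The law is deterministic and works in stages. Stage $n\ge0$ starts at time $\tau_n$ with a measure $\pi_n$ of mass at most one, an estimate $\hat p_n\in K$, and a number $r_n\ge1$. Put $X_{-1}=1$ and
\begin{gather*}
 x_n=y_{\tau_n},\qquad X_n=X(x_n),\qquad J_n=J(\pi_n,x_n),\\
 N_n=\bigl\lceil(X_n/X_{n-1})^\kappa r_n\bigr\rceil,\qquad
 \tau_{n+1}=\inf\{t>\tau_n:|y_t|>2X_n\}.
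\end{gather*}
All choices below are made by fixed rules. On histories for which a step is undefined, the input is zero from then on.

\medskip\noindent\textbf{Initialization.}
Choose an integer $h$ with $|G_p(y_0)|+W\le hW$ for all $p\in K$. By Lemma~\ref{lem:average} and the divergence of the harmonic series, there is an integer $j$ with
\[
 (j-h)W>X_*,\qquad\sum_{|i|\le h}\Phi_\nu(i+j)\le1/j.
\]
Apply $u_0=jW$. Set $\tau_0=1$, $\pi_0=\nu$, $r_0=1$, and take any $\hat p_0\in K$. Then $X_*<x_0\le2jW$ and $X_0\le4jW$, so
\begin{equation}\label{eq:J0}
 J_0\le X_0^{1+4\eps}/j\le4WX_0^{4\eps}.
\end{equation}

\medskip\noindent\textbf{Possible outcomes.}
Let $i_t=\lfloor(y_{t+1}-u_t)/W\rfloor$. For $\tau_n\le t<\tau_{n+1}$ and $i\in\Z$, define
\[
 S_{t,i}=\{p\in K:|G_p(y_t)-iW|\le3W\},\qquad
 F_{t,i}=S_{t,i}\cap\bigcap_{\tau_n\le t'<t}S_{t',i_{t'}}.
\]
These sets are known before $u_t$ is chosen. For each $F=F_{t,i}$ with $m(F):=\pi_n(F)>0$, let
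\[
 \nu_F=\frac{\pi_n|_F}{m(F)},\qquad r(F)=\iint d_{X_n}\,d\nu_F\,d\nu_F\ge1.
\]
By averaging, $\nu_F$ has an atom $\hat p(F)$ with $\int d_{X_n}(\hat p(F),p)\,d\nu_F(p)\le r(F)$. Hence
\begin{equation}\label{eq:tilt}
 d\pi_F(p)=\frac12\left(1+\frac{d_{X_n}(\hat p(F),p)}{r(F)}\right)d\nu_F(p)
\end{equation}
has mass at most one. This update gives more weight to the parameters for which the estimate is poor. The state $x_n$ confuses any two points of $F_{t,i}$, and each point lies in at most seven of these sets. Summing over the finitely many $i$ of positive mass gives
\begin{equation}\label{eq:overlap}
 \sum_i m(F_{t,i})^2r(F_{t,i})\le7J_n.
\end{equation}

\medskip\noindent\textbf{Input and update.}
Apply $u_t=jW$, where $j$ minimizes
\[
 V_t(j)=\sum_i m(F_{t,i})^2\,r(F_{t,i})\,\Phi_{\pi_{F_{t,i}}}(i+j)
\]
over the $N_n$ integers satisfying $0\le jW+G_{\hat p_n}(y_t)<N_nW$. As in the potential method of Erd\H{o}s and Selfridge \cite{ErdosSelfridge}, one weighted sum guards against all outcomes at once. Lemma~\ref{lem:average} and \eqref{eq:overlap} show that the minimum is at most $7J_n/N_n$.

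When the stage ends, let $F_{n+1}=F_{t,i_t}$ with $t=\tau_{n+1}-1$. Define $m_{n+1}$, $r_{n+1}$, $\hat p_{n+1}$ and $\pi_{n+1}$ as $m(F)$, $r(F)$, $\hat p(F)$ and $\pi_F$ for $F=F_{n+1}$. Then
\begin{equation}\label{eq:step}
 m_{n+1}^2r_{n+1}\le J_n,\qquad
 m_{n+1}^2r_{n+1}J_{n+1}\le\frac{7X_{n+1}^{1+4\eps}}{N_n}J_n.
\end{equation}
The first bound holds because $x_n$ confuses all pairs in $F_{n+1}$. The second follows from the term $i=i_t$ of $V_t(j)$, since $|x_{n+1}-(i_t+j)W|\le W$.

\subsection{Record estimates}

Fix $p^\star\in K$, an initial state, and a disturbance sequence. Define
\begin{gather*}
 D_n=d_{X_{n-1}}(\hat p_n,p^\star),\qquad
 \omega_n=1+\frac{D_n}{r_n},\qquad
 \theta_n=\max\{1,X_{n-1}^{\kappa-1}\|\hat p_n-p^\star\|\},\\
 L_n=\log X_n,\qquad \Sigma_n=\sum_{j=0}^nL_j,\qquad\Theta_n=\sum_{j=0}^n\log\theta_j.
\end{gather*}
Note that $\omega_0=2$ and $\theta_0=1$. The factor $\theta_n$ accounts for the truncation in \eqref{eq:d}:
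\begin{equation}\label{eq:theta}
 X_{n-1}^\kappa\|\hat p_n-p^\star\|\le\theta_nD_n,
 \qquad\text{and}\qquad D_n<X_{n-1}\ \Longrightarrow\ \theta_n=1.
\end{equation}

\begin{proposition}\label{prop:records}
Every step of the law is defined along the trajectory. If the trajectory is unbounded, then all $\tau_n$ are finite and, for $n\ge1$,
\begin{align}
 \sum_{j=1}^n\log(\omega_jr_j)&\le2s\kappa L_{n-1}+5\eps\Sigma_{n-1}+\Theta_{n-1},\label{eq:A}\\
 \Sigma_{n+1}&\le L_0+\kappa(L_n+2sL_{n-1})+6\eps\Sigma_n+2\Theta_n.\label{eq:B}
\end{align}
\end{proposition}

\begin{proof}
The sets $U_n=\{p\in K:\|p-p^\star\|\le X_n^{-\kappa}\}$ decrease with $n$. During stage $n$ we have $|y_t|\le2X_n$ and $|G_{p^\star}(y_t)-i_tW|\le2W$. Thus \eqref{eq:lip} gives $U_n\subset F_{n+1}$. For $p\in U_n$,
\[
 D_{n+1}\le d_{X_n}(\hat p_{n+1},p)+1\le2d_{X_n}(\hat p_{n+1},p).
\]
By \eqref{eq:tilt}, $\pi_{n+1}\ge\omega_{n+1}\pi_n/(4m_{n+1})$ on $U_n$. Induction shows that $m_{n+1}\ge\pi_n(U_n)>0$, so every update is defined. Together with \eqref{eq:nu}, it also gives
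\begin{equation}\label{eq:mass}
 1\ge\pi_n(U_{n-1})\ge X_{n-1}^{-s\kappa}\prod_{j=1}^n\frac{\omega_j}{4m_j}.
\end{equation}

If some stage never ends, the trajectory is bounded. Assume that all stages end. The state equation and \eqref{eq:lip} yield
\begin{equation}\label{eq:state}
 |x_{n+1}|\le WX_n^\kappa\|\hat p_n-p^\star\|+N_nW+W.
\end{equation}
By \eqref{eq:theta}, the first term is at most $WN_n\theta_nD_n/r_n$. Therefore
\begin{equation}\label{eq:X}
 X_{n+1}\le4WN_n\omega_n\theta_n\le8W(X_n/X_{n-1})^\kappa\omega_nr_n\theta_n.
\end{equation}
Insert the first of these bounds into \eqref{eq:step} and iterate:
\[
 \prod_{j=1}^nm_j^2r_j\le J_{n-1}\prod_{j=1}^{n-1}m_j^2r_j
 \le J_0\prod_{j=1}^{n-1}\bigl(28WX_j^{4\eps}\omega_{j-1}\theta_{j-1}\bigr).
\]
By \eqref{eq:mass}, the left side is at least $16^{-n}X_{n-1}^{-2s\kappa}\prod_{j=1}^n\omega_j^2r_j$. Moreover, $\prod_{j=1}^{n-1}\omega_{j-1}\le2\prod_{j=1}^n\omega_j$. Using \eqref{eq:J0} and $448W\le X_j^\eps$, we obtain
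\[
 \prod_{j=1}^n\omega_jr_j\le X_{n-1}^{2s\kappa}\prod_{j=0}^{n-1}X_j^{5\eps}\theta_j,
\]
which is \eqref{eq:A}. Finally, take logarithms in \eqref{eq:X} and sum over the indices $0,\dots,n$. Since $\omega_0r_0=2$ and $16W\le X_j^\eps$,
\[
 \Sigma_{n+1}-L_0\le\kappa L_n+\eps\Sigma_n+\sum_{j=1}^n\log(\omega_jr_j)+\Theta_n.
\]
Substituting \eqref{eq:A} proves \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(i)]
Case (b) is treated in Appendix~\ref{app:pos}. In case (a), increase $s$ slightly so that $\udim\mathcal P<s<1/2$ and both strict inequalities persist. Choose $\eps\le1/100$ so that, for all $\kappa\le\ob+\eps$,
\begin{equation}\label{eq:margins}
 \kappa/\beta(s)+6\eps<1,\qquad2s\kappa+35\eps<1.
\end{equation}
In particular, $\ob+\eps<4$. Apply the law on an $\eps$-piece of $\mathcal P$, and suppose that a trajectory is unbounded.

We claim that $\Theta_n=0$ for all $n$. This holds for $n=0$. Assume that $\Theta_{n-1}=0$. If $n\ge3$, then \eqref{eq:B} at index $n-2$ gives $(1-6\eps)\Sigma_{n-1}\le6L_{n-1}$. Hence $\Sigma_{n-1}\le7L_{n-1}$, which is also true for $n\le2$. All terms on the left of \eqref{eq:A} are nonnegative, and $\omega_nr_n\ge D_n$. Thus
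\[
 \log D_n\le(2s\kappa+35\eps)L_{n-1}<L_{n-1}.
\]
By \eqref{eq:theta}, $\theta_n=1$, proving the claim.

Now \eqref{eq:B} reads
\[
 \Sigma_{n+1}\le L_0+\kappa\bigl(\Sigma_n-(1-2s)\Sigma_{n-1}-2s\Sigma_{n-2}\bigr)+6\eps\Sigma_n.
\]
Hence $z=\limsup_n\Sigma_{n+1}/\Sigma_n$ lies in $[1,\infty)$, and $\liminf_n\Sigma_{n-i}/\Sigma_n\ge z^{-i}$ for $i=1,2$. Divide by $\Sigma_n$, which tends to infinity. By \eqref{eq:beta} and \eqref{eq:margins},
\[
 z\le\kappa\frac{(z-1)(z+2s)}{z^2}+6\eps\le\left(\frac\kappa{\beta(s)}+6\eps\right)z<z.
\]
This contradiction shows that every piece is stabilizable.
\end{proof}

\section{Proof of Theorem~\ref{thm:dim}(ii)}\label{sec:neg}

The set must contain a confused pair for every state that a controller might produce. The economy of the construction is that about $N$ points supply $N^2$ chord directions.

\begin{proof}[Proof of Theorem~\ref{thm:dim}(ii)]
Use the coordinates $\eta=(\alpha,b)$ with $a=e^\alpha$. The notation $\ell_\eta$ and $\|\eta\|$ extends to all vectors of $\R^2$. Put $c=2s$, and let $z$ attain the minimum in \eqref{eq:beta}. Since $\ob>\beta(s)$, there is $\eps\in(0,1)$ such that $\kappa=\ob+\eps$ satisfies
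\begin{equation}\label{eq:escape}
 \ob-\eps-\kappa\left(\frac{1-c}z+\frac c{z^2}\right)>z.
\end{equation}

\medskip\noindent\textbf{Step 1: The set.}
Fix an integer $M\ge2/(z-1)$ with $2e^{-\kappa M}\le\eps$. Call an integer sequence $(m_n)_{n\ge-2}$ \emph{admissible} if $m_{-2}\ge M$ and $m_n\ge\frac{1+z}2m_{n-1}$ for $n\ge-1$. For such a sequence and $n\ge-1$, put
\[
 \delta_n=\frac{e^{-\kappa((1-c)m_n+cm_{n-1})}}{m_n+2},\qquad
 h_n=\left\lceil\frac{c\kappa(m_n-m_{n-1})}{\log4}\right\rceil.
\]
Then $\delta_n4^{-h_n}\le e^{-\kappa m_n}$. Let $\mathcal C_h=\{\sum_{i=1}^he_i4^{-i}:e_i\in\{0,1\}\}$, with $\mathcal C_0=\{0\}$, and let
\[
 E_n=\{\delta_n(-x,0):x\in\mathcal C_{h_n}\}\cup\{\delta_n(m_n+2x,-1):x\in\mathcal C_{h_n}\}.
\]
For $v\in E_n$ and $0\le L\le m_n+1$,
\begin{equation}\label{eq:small}
 \max\{\|v\|,|\ell_v(L)|\}\le(m_n+2)\delta_n\le e^{-\kappa m_{n-1}}.
\end{equation}
The $m_n$ are strictly increasing integers, so $\sum_{j>n}e^{-\kappa m_{j-1}}\le2e^{-\kappa m_n}$.

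Let $K$ be the closure of the set of sums $(0,\ob)+\sum_{n\ge-1}v_n$, taken over all admissible sequences and all $v_n\in E_n$. These sums and their partial sums lie in the rectangle $Q=[-\eps,\eps]\times[\ob-\eps,\ob]$. In particular, $K$ is compact.

\medskip\noindent\textbf{Step 2: Its dimension.}
Let $T$ be large. For a given sum, let $n$ be the first index with $\kappa m_n\ge T$. The terms after $v_n$ have total norm at most $2e^{-T}$. If $n=-2$, one ball of that radius contains the sum, so assume $n\ge-1$. Then $n=O(\log T)$, and there are $e^{O(\log^2T)}$ possibilities for $n$ and $(m_{-2},\dots,m_{n-1})$. Since
\[
 \#E_j\le2^{h_j+1}\le4e^{s\kappa(m_j-m_{j-1})},
\]
each possibility allows at most $4^{n+1}e^{s\kappa m_{n-1}}$ choices of $v_{-1},\dots,v_{n-1}$.

It remains to count $v_n$. We have $\|v_n\|\le e^{-\kappa(1-c)m_n}\le e^{-T}$ for all but $O(T)$ values of $m_n$. Fix one of the remaining values. For any integer $i\ge0$, grouping by the first $i$ digits covers $E_n$ by $2^{i+1}$ sets of diameter at most $\delta_n4^{-i}$. Because $\kappa m_n\ge T$,
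\[
 \delta_n\le e^{-T}e^{c(T-\kappa m_{n-1})}.
\]
With $i=\lceil c(T-\kappa m_{n-1})/\log4\rceil$, we get at most $4e^{s(T-\kappa m_{n-1})}$ sets of diameter at most $e^{-T}$. Multiplying the counts, $K$ is covered by $e^{sT+O(\log^2T)}$ closed balls of radius $3e^{-T}$. Hence $\udim K\le s$.

\medskip\noindent\textbf{Step 3: An escaping path.}
Fix a feedback law and a large $y_0$. In the rest of the proof, $L_n=\log|y_n|$ for $n\ge0$, $L_{-1}=L_0/z$, $L_{-2}=L_0/z^2\ge M$, and $m_n=\lfloor L_n\rfloor$. We maintain $L_n\ge zL_{n-1}$. By the choice of $M$, this makes $(m_n)$ admissible and gives $L_n\ge L_{n-1}+1$.

The set $\mathcal C_h+2\mathcal C_h$ contains every multiple of $4^{-h}$ in $[0,1)$. Once $L_n$ is known, $n\ge-1$, we can therefore choose $x,x'\in\mathcal C_{h_n}$ with $0\le L_n-m_n-x-2x'<4^{-h_n}$. Put
\[
 v_n^0=\delta_n(-x,0),\qquad v_n^1=\delta_n(m_n+2x',-1).
\]
Since $\ell_{v_n^1-v_n^0}(L)=\delta_n(m_n+x+2x'-L)$,
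\begin{equation}\label{eq:pair}
 |\ell_{v_n^1-v_n^0}(L_n)|\le e^{-\kappa m_n},\qquad
 |\ell_{v_n^1-v_n^0}(L)|\ge\delta_n\quad\text{for }L\ge L_n+1.
\end{equation}

Set $\eta_{-2}=(0,\ob)$. At time $n\ge0$, the states $y_0,\dots,y_n$, the input $u_n$, and $\eta_{n-2}$ are determined. Choose $\eta_{n-1}\in\{\eta_{n-2}+v_{n-1}^0,\ \eta_{n-2}+v_{n-1}^1\}$ to maximize the magnitude of
\[
 y_{n+1}:=u_n+G_{\eta_{n-1}+v_n^0}(y_n).
\]
This magnitude is at least half the difference of the two candidate drifts. Both candidates lie in $Q$, so \eqref{eq:pair} and the mean value theorem give
\[
 |y_{n+1}|\ge\tfrac12e^{-\eps+(\ob-\eps)L_n}\delta_{n-1}.
\]
Using $m_{n-1}\le L_n/z$ and $m_{n-2}\le L_n/z^2$, we find
\[
 L_{n+1}\ge\left[\ob-\eps-\kappa\left(\frac{1-c}z+\frac c{z^2}\right)\right]L_n-\log(L_n+2)-2.
\]
By \eqref{eq:escape}, this is at least $zL_n$ when $L_0$ is large.

\medskip\noindent\textbf{Step 4: One plant and one disturbance sequence.}
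The limit $\eta^\star=\lim_n\eta_n$ belongs to $K$. By \eqref{eq:small} and \eqref{eq:pair},
\[
 |\ell_{\eta^\star-\eta_{n-1}-v_n^0}(L_n)|\le e^{-\kappa m_n}+\sum_{j>n}e^{-\kappa m_{j-1}}\le3e^{-\kappa m_n}.
\]
Hence $w_{n+1}=G_{\eta_{n-1}+v_n^0}(y_n)-G_{\eta^\star}(y_n)$ satisfies
\[
 |w_{n+1}|\le3e^{\eps+\ob L_n-\kappa(L_n-1)}=3e^{\eps+\kappa-\eps L_n}\le W
\]
when $L_0$ is large. With these disturbances the path solves \eqref{eq:system} for the parameter $\eta^\star$. None of the lower bounds imposed on $L_0$ depends on the feedback law.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rank}}\label{sec:maps}

Two lemmas, proved in Appendix~\ref{app:geom}, connect rank-one maps with Theorem~\ref{thm:dim}. The second is a version of Kaufman's construction of a rank-one map from a cube onto a square \cite{Kaufman79}.

\begin{lemma}\label{lem:arc}
The image of a $C^2$ curve $[0,1]\to\R\times(0,4)$ with nowhere vanishing derivative is stabilizable.
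\end{lemma}

\begin{lemma}\label{lem:through}
Let $K\subset\R^2$ be nonempty and compact with $\udim K<q/k$. There is a $C^k$ map $H:\R^q\to\R^2$ with $\rank DH\le1$ everywhere and $K\subset H(\Xi)\subset\operatorname{conv}K$.
\end{lemma}

\begin{proposition}\label{prop:decompose}
Let $H$ be a $C^k$ parameter map with $2\le k<\infty$ and $\max B<4$. Suppose that $\rank DH\le1$ wherever $B>\bc$. Then $H(\Xi)$ is a countable union of compact sets, each of which is stabilizable or has upper box dimension at most $q/k$.
\end{proposition}

\begin{proof}
The set $H(\{B\le\bc\})$ is stabilizable by (K1), and the vertices of $\Xi$ contribute finitely many points. Consider a relatively open face of $\Xi$ of positive dimension, possibly the interior. Let $O$ be its open subset on which $B>\bc$, and let $f=H|_O$. On the open set where $Df\ne0$, the rank equals one. By the constant rank theorem, the image of this set is a countable union of compact regular $C^2$ arcs. They are stabilizable by Lemma~\ref{lem:arc}. For the set where $Df=0$, cover $O$ by countably many closed balls contained in $O$ and apply (K4).
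\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k$ be finite, $s_0=\min\{q/k,1/2\}$, and $\ob>\beta(s_0)$. Choose $s\in(0,s_0)$ with $\ob>\beta(s)$. Apply Lemma~\ref{lem:through} to the set of Theorem~\ref{thm:dim}(ii). The result is a rank-one $C^k$ parameter map with $\max B\le\ob$ that is not stabilizable. Hence $b_{q,k}\le\beta(s_0)$. The map $H(\xi)=(1+\xi_1,4)$ and (K3) give $b_{q,\infty}\le4$.

By (K1), $b_{q,k}\ge\bc$ for all $k$. For the other lower bounds, combine Proposition~\ref{prop:decompose}, Lemma~\ref{lem:union}, and Theorem~\ref{thm:dim}(i) with $s=q/k$. If $k\ge7q$, case (a) and \eqref{eq:seventh} give $b_{q,k}\ge\beta(q/k)$. If $k\ge3q$, case (b) gives $b_{q,k}\ge13/5>\bc$. Finally, $b_{q,\infty}\ge b_{q,k}\to4$ as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
If the rank is two at a point where $B>\bc$, the same holds at an interior point, and (K2) applies. Otherwise, choose a finite $k\ge7q$ with $\beta(q/k)>\max B$. Proposition~\ref{prop:decompose}, Theorem~\ref{thm:dim}(i), and Lemma~\ref{lem:union} show that $H$ is stabilizable. The last assertion holds because $b_{q,k}<4$ for finite $k$.
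\end{proof}

\section{Conclusion}\label{sec:concl}

When the coefficient and exponent share one degree of freedom, the limit of feedback depends on how smoothly they are coupled. Regular $C^2$ arcs are stabilizable below $4$. The values taken by a $C^k$ map where its derivative vanishes can lower the limit, and for $k\ge7q$ the worst case is exactly $\beta(q/k)$.

We have not determined $b_{q,k}$ for $2q<k<7q$, which for one unknown number leaves $k=3,4,5,6$. The restriction comes from the truncation in \eqref{eq:d}: a disturbance can move the state by $W$, so the controller cannot place the state more finely than that. We also have not decided whether all maps with $\max B=\beta(q/k)$ are stabilizable.

\appendix

\section{Auxiliary results for Theorem~\ref{thm:dim}(i)}\label{app:pos}

\subsection{Drift comparisons and averaging}

Write $\Delta\alpha=\alpha-\alpha'$ and $\Delta b=b-b'$.

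\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The derivatives of $G_p(y)$ in $\alpha$ and $b$ are $G_p(y)$ and $G_p(y)\log|y|$. On the convex hull of $K$ in these coordinates, both are $O(X^{\kappa-\eps}\log X)$ for $0<|y|\le2X$. This gives \eqref{eq:lip} for large $X_*$. Next, $|G_p(x)|$ is at least a fixed positive multiple of $X(x)^{\kappa-2\eps}$ on $K$, so the mean value theorem for the logarithm gives \eqref{eq:one}.

For \eqref{eq:two} we argue as in \cite[Lemma~A.1]{Liu}. Put $\delta=CX(x)^{-(\kappa-2\eps)}$. The affine function $\Delta\alpha+L\Delta b$ has magnitude at most $\delta$ at both $\log|x|$ and $\log|x'|$. Thus $|\Delta b|\le2\delta/\log2$ and $|\Delta\alpha|\le\delta+|\Delta b|\log X(x)$. For large $X_*$, their sum is at most $X(x)^{-(\kappa-3\eps)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Fix $p,p'\in K$ and a power of two $X>X_*$. We claim that the states in $(X/2,X]$ that confuse $p$ and $p'$ lie in an interval of length at most $X^{1+3\eps}/d_X(p,p')$. Put $\delta=CX^{-(\kappa-2\eps)}$. If $\|p-p'\|\le2\delta$, then $d_X(p,p')\le X^{3\eps}$ and the claim is immediate.

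Otherwise $d_X(p,p')\le2X^\kappa\|p-p'\|$. If a confusing state exists, \eqref{eq:one} gives $\|p-p'\|\le\delta+|\Delta b|(1+\log X)$, and so
\[
 |\Delta b|\ge\frac{\|p-p'\|}{2(1+\log X)}.
\]
By \eqref{eq:one}, the logarithms of the confusing states lie in an interval of length $2\delta/|\Delta b|$. The states themselves lie in one of length at most
\[
 \frac{2X\delta}{|\Delta b|}\le\frac{8CX^{1+2\eps}(1+\log X)}{d_X(p,p')}\le\frac{X^{1+3\eps}}{d_X(p,p')}.
\]
This proves the claim. Negative states are symmetric.

For each $j$ for which it is possible, choose any $y^{(j)}$ with $|y^{(j)}-jW|\le W$ and $|y^{(j)}|>X_*$. An interval of length $l$ contains $y^{(j)}$ for at most $l/W+3$ indices $j$. Since $d_X\le X$,
\[
 \sum_{j:\ y^{(j)}\text{ confuses }p,p'}\frac{d_{X(y^{(j)})}(p,p')}{X(y^{(j)})^{1+4\eps}}
 \le\sum_{X=2^i>X_*}\left(\frac2W+6\right)X^{-\eps}\le1
\]
for large $X_*$. Integrate against $\pi\otimes\pi$ and take the supremum over the choices of $y^{(j)}$.
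\end{proof}

\subsection{Case (b) of Theorem~\ref{thm:dim}(i)}

Replace $s$ by $0.335$ and take $\eps=10^{-4}$, so that $\kappa\le2.6+\eps$. Apply the law of Section~\ref{sec:pos} on an $\eps$-piece, and suppose that a trajectory is unbounded.

For $j\ge2$, the points $p^\star$ and $\hat p_j$ and all atoms of $\pi_j$ lie in $F_j\cap F_{j-1}$. Any two of them are confused by both $x_{j-2}$ and $x_{j-1}$. By \eqref{eq:two}, their distance is at most $X_{j-2}^{-(\kappa-3\eps)}$. Hence $N_j\le4X_j^\kappa X_{j-2}^{-(\kappa-3\eps)}$, and \eqref{eq:state} yields
\[
 L_{j+1}\le\kappa(L_j-L_{j-2})+4\eps L_j.
\]
Thus $\rho=\limsup_jL_{j+1}/L_j$ is finite and satisfies $\rho-2.6(1-\rho^{-2})\le5\eps$. The left side is increasing for $\rho\ge1.8$ and exceeds $0.002$ at $1.8$. Therefore $\rho<1.8$. For large $j$ it follows that
\[
 \log\theta_j\le\max\{0,(\kappa-1)L_{j-1}-(\kappa-3\eps)L_{j-2}\}\le0.156\,L_{j-1}.
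\]
So $\Theta_n\le0.156\,\Sigma_{n-1}+O(1)$, and \eqref{eq:B} gives
\[
 \Sigma_{n+1}\le2.601\,\Sigma_n-0.546\,\Sigma_{n-1}-1.742\,\Sigma_{n-2}+O(1).
\]
Then $z=\limsup_n\Sigma_{n+1}/\Sigma_n$ satisfies $z+0.546/z+1.742/z^2\le2.601$. By the inequality of arithmetic and geometric means, however,
\[
 0.2z+\frac{0.546}z>0.66,\qquad0.4z+0.4z+\frac{1.742}{z^2}>1.95.
\]
Adding these gives a contradiction. \qed

\section{Proofs of the geometric lemmas}\label{app:geom}

\subsection{Proof of Lemma~\ref{lem:arc}}

Let $\ob<4$ be the largest exponent on the curve, and choose $\eps\le1/100$ with $\ob+9\eps<4$. A dot denotes differentiation along the curve. The part of $[0,1]$ where $a\ne0$ is covered by countably many compact sets of two kinds.
\begin{itemize}
\item Intervals on which $a\ne0$ and $\dot b\ne0$. On these, $|\Delta\alpha|\le C_1|\Delta b|$.
\item Sets $I\cap\{\dot b=0\}$, where $I$ is an interval on which $a\ne0$ and $\dot a\ne0$. On these, Taylor's formula gives $|\Delta b|\le C_1|\Delta\alpha|^2$.
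\end{itemize}
In the first case, $|\Delta\alpha+L\Delta b|\ge(L-C_1)|\Delta b|$. In the second, $|\Delta\alpha+L\Delta b|\ge\|p-p'\|-(L+1)C_1\|p-p'\|^2$. On the image of each set there is therefore a constant $C_2$ such that
\begin{equation}\label{eq:trans}
 |\ell_p(L)-\ell_{p'}(L)|\ge\tfrac12\|p-p'\|
 \quad\text{if }L\ge C_2\text{ and }\|p-p'\|\le\frac1{C_2L}.
\end{equation}
By the reduction in Section~\ref{sec:pos}, it suffices to stabilize an $\eps$-piece $K$ satisfying \eqref{eq:trans}, with $\kappa\le\ob+\eps$.

Use $u_t=-G_{p_t}(y_t)$, where $p_t\in K$ is consistent with all past transitions. Suppose that a trajectory is unbounded. Let $\tau_0$ be the first time at which $|y_t|>X_*$, and define the later $\tau_n$ and $x_n,X_n,L_n$ as in Section~\ref{sec:pos}. With $t=\tau_{n+1}-1$, \eqref{eq:lip} gives
\[
 X_{n+1}\le2W\bigl(X_n^\kappa\|p_t-p^\star\|+1\bigr).
\]
In particular, $L_{n+1}\le5L_n$ for large $n$. Both $x_{n-2}$ and $x_{n-1}$ confuse $p_t$ and $p^\star$, so \eqref{eq:two} gives $\|p_t-p^\star\|\le e^{-2L_{n-2}}$. For large $n$, \eqref{eq:trans} therefore applies at $L=\log|x_{n-1}|$. With \eqref{eq:one} it gives $\|p_t-p^\star\|\le2CX_{n-1}^{-(\kappa-2\eps)}$. Consequently,
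\[
 L_{n+1}\le\kappa(L_n-L_{n-1})+2\eps L_n+O(1).
\]
Then $z=\limsup_nL_{n+1}/L_n\ge1$ satisfies $z\le\kappa(1-1/z)+2\eps\le(\kappa/4+2\eps)z<z$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:through}}

After scaling, assume that $K$ has diameter at most one. Choose $\udim K<s'<s''<q/k$ and $\lambda\in(0,1)$ with $4^q\lambda^{s''-s'}<1$. Take $\lambda^j$-nets $Z_j\subset K$ with $\#Z_j=O(\lambda^{-js'})$ and $\#Z_0=1$. Form a tree with root $o$ whose generation $j$ is a copy of $Z_j$. A vertex $v$ has generation $|v|$ and position $p_v$. For $v\ne o$, choose its parent $v^-$ so that $|p_v-p_{v^-}|\le\lambda^{|v|-1}$. Define
\[
 \varrho(v)=\sum_{v'}4^{q(|v'|-|v|)}\lambda^{s''|v'|},
\]
where $v'$ runs over $v$ and its descendants. The sum converges, $\varrho(v)\ge\lambda^{s''|v|}$, and the values of $\varrho$ at the children of $v$ add up to at most $4^{-q}\varrho(v)$.

We place cubes $I_v\subset\R^q$ of volume $\varrho(v)$ so that the concentric doubles $2I_{v'}$ of the children $v'$ of $v$ lie in $I_v$ and have disjoint interiors. To do so, round the side of each double up to a dyadic fraction of the side of $I_v$. The rounded cubes have total volume at most $\varrho(v)$. They can thus be placed as dyadic subcubes of $I_v$ in order of decreasing size.

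Let $\chi_v$ be a translated and rescaled copy of one fixed smooth function, with $0\le\chi_v\le1$, $\chi_v=1$ on $I_v$, and compact support in the interior of $2I_v$. Put
\[
 H=p_o+\sum_{v\ne o}(p_v-p_{v^-})\chi_v.
\]
The terms of generation $j$ have disjoint supports, and their sum has $C^k$ norm $O(\lambda^{j(1-ks''/q)})$. So the series converges in $C^k$.

For a given $\xi$, the vertices $v\ne o$ with $\xi\in\operatorname{int}2I_v$ form a chain. If $v$ has a child in that chain, then $\chi_v=1$ near $\xi$. Hence at most one term has nonzero derivative at $\xi$, and $\rank DH(\xi)\le1$. For the same reason, each partial sum over generations takes its values on segments $[p_{v^-},p_v]$. Thus $H(\R^q)\subset\operatorname{conv}K$.

Finally, $H=p_v$ on the boundary of $I_v$. The compact set $H(I_o)$ therefore contains every net $Z_j$, and hence contains $K$. An affine change of variables takes $I_o$ to $\Xi$. \qed

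\end{document}
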